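# Shrink-Wrapping steps for Linear Programming in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrink-Wrapping moves an interior point $d$ of a linear program towards the optimum $x(d)$ of a hyperbolic relaxation. We ask how many steps a predictor-corrector scheme needs when $x(d)-d$ replaces the tangent of the central path.

If the feasible region has dimension $\ell$, then $2^{O(\ell)}\ln\ln(1/\epsilon)$ steps reduce the optimality gap by a factor $\epsilon$. The bound depends neither on the number of constraints nor on the data, and it allows degeneracy. With the tangent, $\Omega(\ln(1/\epsilon))$ steps may be needed already in the plane. We also show that an exact optimum can be reached along $2^{O(\ell)}$ line segments on which the relaxation stays bounded. In both results the exponential dependence on $\ell$ is necessary.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let
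$$\min_x\{c^Tx:\ Ax=b,\ x\in\mathbb R^n_+\}\tag{LP}$$
be a linear program with real data. Put $\ell=n-m$. In inequality form the problem has $\ell$ variables and $n$ constraints.

Path-following methods approximate a central path by a polygonal line. With a suitable barrier, $O(\sqrt\ell\,\ln(1/\epsilon))$ steps reduce the gap by a factor $\epsilon$ [13], and this can be realized efficiently up to logarithmic factors [10]. There are also bounds free of $\epsilon$. That of Vavasis and Ye [17] depends on $n$ and on a condition number of $A$. Allamigeon, Dadush, Loho, Natura and Végh [2] obtain $O(\binom nm n^{1.5}\ln n)$ for all data. They work with the least number of segments needed to traverse a wide neighborhood of the path; see also [5]. This number can be exponential [1, 3], and even in the plane it is unbounded as $n$ grows.

Shrink-Wrapping offers a different direction of motion. It is based on Renegar's relaxations $HP_{r,d}$, in which the orthant is replaced by its $r$-th derivative cone with respect to $d$ [14]. Renegar [15] proved that the flow $\dot d=x(d)-d$ leads to optimality. For quadratic cones, Renegar and Sondjaja [16] gave a discrete method with $O(\sqrt n\ln(1/\epsilon))$ steps. Zinchenko [18] studied the order $r=\ell-1$ and analyzed the flow and a discretization near the central line of a nondegenerate problem. His experiments led him to conjecture that the total curvature of the flow is governed by $\ell$ rather than $n$, and to suggest that better predictor-corrector methods might result.

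We ask about the steps directly. *Used as a predictor from the central path, does $x(d)-d$ make the number of constraints irrelevant?* It does. We prove the bound
$$O\big(4^\ell\sqrt\ell\,(\ell\ln\ell+\ln\ln(1/\epsilon))\big)$$
with an absolute constant, from any starting point on the path. We know of no earlier bound for path-following or Shrink-Wrapping that is free of both $n$ and the data and is sublinear in $\ln(1/\epsilon)$.

The reason is a dichotomy for the central path. Where few coordinates shrink, the path is nearly straight, except near a number of places that is bounded independently of $n$. Where many shrink, the path may wind, but the relaxation is then nearly exact and one step passes over the winding part.

We count exact solutions of relaxations, as in [18], and exact returns to the central path. We make no claim about arithmetic cost. Linear programming in fixed dimension takes linear time by other means [11], and a strongly polynomial algorithm has recently been announced [19].

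Section 2 collects properties of the relaxations and of the central path. Section 3 defines the scheme and estimates a single step. Section 4 proves the dichotomy and the two upper bounds. Section 5 gives the lower bounds.

## 2 Basics

We write $x./d$ and $d.\!\cdot s$ for the componentwise ratio and product, and $\mathbf 1_N$ for the indicator vector of a set $N$. The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $O^*(X)$ denotes a quantity bounded by $n^CX$ for an absolute constant $C$.

### 2.1 Hyperbolic relaxations

Fix $1\le r\le n-2$ and put $q=n-r$. Let $E_j$ be the $j$-th elementary symmetric polynomial, with $E_0=1$ and $E_{-1}=0$. For $d\in\mathbb R^n_{++}$ set
$$\mathcal K=\{z\in\mathbb R^n:\ E_1(z)\ge0,\dots,E_q(z)\ge0\},\qquad \mathcal K_{r,d}=\{x:\ x./d\in\mathcal K\}.$$
The relaxation of order $r$ is
$$\min_x\{c^Tx:\ Ax=b,\ x\in\mathcal K_{r,d}\}.\tag{$HP_{r,d}$}$$

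**Fact 2.1** ([8, 14]).

- (A) $\mathcal K$ is a closed convex cone containing $\mathbb R^n_+$, and $E_q$ vanishes on its boundary.
- (B) If $z^0\in\mathcal K$ and $z$ is interior to $\mathcal K$, then $E_q(z)>0$ and all roots of $t\mapsto E_q(z^0+tz)$ are real and nonpositive.
- (C) If $0$ is a root of $t\mapsto E_q(z+t\mathbf 1)$ of multiplicity $j\ge2$, then $z$ has $r+j$ zero coordinates.

We use three simple consequences. Since $\mathcal K$ is convex and invariant under permutations, averaging any block of coordinates preserves it. Since $E_1,E_2\ge0$ on $\mathcal K$,
$$\|z\|\le\mathbf 1^Tz\qquad(z\in\mathcal K).\tag{2.1}$$
Finally, if $z'$ arises from $z\in\mathcal K$ by deleting $i$ coordinates, then sending those coordinates to $+\infty$ gives
$$E_j(z')\ge0\qquad(j\le q-i).\tag{2.2}$$

Let $M(z)=\max\{0,-\min_iz_i\}$. For real $a\ge1$, call a nonzero vector $w\ge0$ *$a$-spread* if $\max_iw_i\le\mathbf 1^Tw/a$. This forces $a\le n$.

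**Proposition 2.2.** *If $z\in\mathcal K$ and $w$ is $a$-spread with $a\ge r+1$, then*
$$w^Tz\ \ge\ \frac{a-r-1}{r}\,M(z)\,\mathbf 1^Tw .$$

*Proof.* We may assume $M=M(z)>0$. Let $j\ge r+1$ be an integer and keep the $j$ smallest coordinates of $z$. By (2.2) they lie in the convex symmetric cone $\{E_1,\dots,E_{j-r}\ge0\}\subset\mathbb R^j$. Replace all but the smallest by their mean $\gamma$. Then $E_1\ge0$ gives $\gamma>0$, and $E_{j-r}\ge0$ gives $r\gamma\ge(j-r)M$. So the sum $\Sigma_j$ of these coordinates satisfies
$$\Sigma_j=(j-1)\gamma-M\ge j(j-r-1)M/r .$$
Scale $w$ so that $\mathbf 1^Tw=a$, and hence $w\le\mathbf 1$. Then $w^Tz$ is at least the value at $a$ of the piecewise linear interpolant of $j\mapsto\Sigma_j$. By convexity of $j(j-r-1)$, this value is at least $a(a-r-1)M/r$. ∎

The next statement quantifies the curvature of $\mathcal K$ at boundary points whose coordinates take two values.

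**Proposition 2.3.** *Let $1\le a\le r+1$ be an integer, let $N=\{1,\dots,a\}$, and let $\beta\ge0$ be the largest number with $z^0=\mathbf 1-(1+\beta)\mathbf 1_N\in\mathcal K$. Let $0\le\zeta\le1$. Suppose that $z\in\mathcal K$ satisfies $\mathbf 1^Tz\le\mathbf 1^Tz^0+\zeta$ and has $a$ coordinates with sum at most $-a\beta+\zeta$. Then $M(z)\le\beta+O^*(\sqrt\zeta)$.*

*Proof.* By (2.1), $\beta\le n$ and $\mathbf 1^Tz^0\ge1$. Sort $z$ increasingly. Let $\alpha$ and $\gamma\ge0$ be its means on $N$ and on the complement of $N$, and let $\bar z\in\mathcal K$ be the averaged vector.

We have $\kappa:=\alpha+\beta\gamma\ge0$. This follows from the maximality of $\beta$ if $\gamma>0$, and from (2.1) if $\gamma=0$. Since $\bar z=\gamma z^0+\kappa\mathbf 1_N$, the first hypothesis gives $\gamma\le1+\zeta$. The second then gives $\kappa\le(1+\beta)\zeta$.

Write $z=\bar z+v$. As $\alpha\ge-\beta(1+\zeta)$, it suffices to show $\|v_N\|^2=O^*(\zeta)$. This is trivial for $a=1$, so let $a\ge2$.

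Let $H=\nabla^2E_q(z^0)$. Its diagonal is zero. Its other entries are $H_{ij}=E_{q-2}(z^0_{-i,-j})\ge0$, where negative subscripts indicate deleted coordinates. For distinct $i,j,l$,
$$H_{ij}-H_{il}=(z^0_l-z^0_j)\,E_{q-3}(z^0_{-i,-j,-l}),$$
so by (2.2) the largest entry is $H_{12}$. It is positive. Otherwise $H=0$, and Euler's identity and Fact 2.1(C) would give $z^0$ at least $r+3$ zero coordinates.

By Fact 2.1(B) and continuity, $t\mapsto E_q(z^0+tz)$ has nonnegative coefficients, so $z^THz\ge0$. The off-diagonal entries of $H$ depend only on the blocks of their indices, and $v$ sums to zero on each block. Therefore
$$0\le z^THz\le\bar z^TH\bar z-H_{12}\|v_N\|^2 .$$
Finally, $(z^0)^THz^0=q(q-1)E_q(z^0)=0$, so $\bar z^TH\bar z=O^*(\zeta)H_{12}$. ∎

### 2.2 The central path

Call $s$ *dual feasible* if $s\ge0$ and $s-c$ lies in the range of $A^T$. We assume only that

- (A) $LP$ and its dual are strictly feasible;
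- (B) $c^Tx$ is not constant on the feasible region.

Let $x^*$ be an optimal solution, and let $g(x)=c^T(x-x^*)$ and $h(s)=s^Tx^*$ be the primal and dual gaps. If $Ax=b$ and $s$ is dual feasible, then
$$x^Ts=g(x)+h(s).\tag{2.3}$$

The central path $(d(\mu),s(\mu))$, $\mu>0$, consists of the feasible pairs with $d(\mu).\!\cdot s(\mu)=\mu\mathbf 1$. From now on a dot denotes differentiation with respect to $\ln\mu$. At $d=d(\mu)$ put
$$\nu=g(d)/\mu\in(0,n],\qquad p=\dot d./d,\qquad W=\{u./d:\ Au=0\}.$$
Then $p\in W$ and $\mathbf 1-p=\dot s./s\in W^\perp$, so $p$ is the projection of $\mathbf 1$ onto $W$. By (B), $p\ne0$. For any dual feasible $s$, the vector $w=d.\!\cdot s/\mu$ lies in $\mathbf 1+W^\perp$. Hence
$$\|p\|^2=\|w\|^2-\|w-p\|^2,\qquad \mathbf 1^Tw=\nu+h(s)/\mu.\tag{2.4}$$

Along the path, the derivative of $g$ with respect to $\mu$ is $\mathbf 1^Tp=\|p\|^2\in(0,n]$. So $g$ is increasing and $h=n\mu-g$ is nondecreasing.

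**Proposition 2.4.** *We have $\dot\nu=\|p\|^2-\nu$ and $|\ddot\nu|\le3n^{3/2}$. If $\mu\le\mu_0$, then $\nu(\mu)\ge1-g(d(\mu))/g(d(\mu_0))$.*

*Proof.* The first identity is immediate. Since $\dot p+p.\!\cdot p=\ddot d./d\in W$, we have $(\mathbf 1-p)^T\dot p=-\sum_ip_i^2(1-p_i)$. Differentiating $\mathbf 1^Tp=p^Tp$ gives $\mathbf 1^T\dot p=2(\mathbf 1-p)^T\dot p$. Thus $|\mathbf 1^T\dot p|\le2n^{3/2}$, and the bound on $\ddot\nu=\mathbf 1^T\dot p-\dot\nu$ follows.

Taking $s$ optimal in (2.4) gives $\|p\|\le\|w\|\le\nu$. So $1/g-1/\mu$ is nondecreasing along the path, and $1/g(d(\mu))-1/\mu\le1/g(d(\mu_0))$. ∎

## 3 Shrink-Wrapping as a predictor

### 3.1 The scheme

Start from any point of the central path. An iteration at $d=d(\mu)$ has two parts.

- **Predictor.** Let $x=x(d)$ be any solution of $HP_{r,d}$, and let $M=M(x./d)$. Move to the last $LP$-feasible point of the segment $[d,x]$,
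$$y=\frac{x+Md}{1+M}.$$
- **Corrector.** If $y$ is optimal, stop. Otherwise pass to the point of the central path with objective value $c^Ty$.

This is an idealized long-step version of the usual predictor-corrector pattern [12].

In the coordinates $z=x./d$, the relaxation minimizes $\mathbf 1^Tz$ over $\mathcal K\cap(\mathbf 1+W)$. By (2.1) a solution exists, and it satisfies $\|z\|\le\mathbf 1^Tz\le n$. Since $g(x)\le0$,
$$g(y)\le\frac{M}{1+M}\,g(d),\qquad\text{and also}\qquad \frac{g(y)}\mu=\nu+\frac{p^T(z-\mathbf 1)}{1+M}.\tag{3.1}$$

Examples:

- $r=\ell-1$ is the *Shrink-Wrapping order* of [18]; it requires $\ell\ge2$ and $m\ge1$.
- For $r=n-2$ the cone $\mathcal K$ is circular with axis $\mathbf 1$, so $z-\mathbf 1$ is a multiple of $p$. The predictor is then the tangent of the central path, as Renegar observed [15].

### 3.2 Progress in one step

**Proposition 3.1.** *Let $y$ be the predictor point obtained from $d=d(\mu)$.*

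- *(A) Always $g(y)\le\frac r{n-1}\,g(d)$.*
- *(B) If $s$ is dual feasible and $d.\!\cdot s$ is $(r+\frac54)$-spread, then $g(y)\le4r\,h(s)$.*
- *(C) If $1\le|N|\le r+1$, $\|p-\mathbf 1_N\|\le\zeta$ and $|\nu-|N||\le\zeta$, then $g(y)=O^*(\sqrt\zeta)\,\mu$.*

*Proof.* (A) Proposition 2.2 with $w=\mathbf 1$ and $a=n$ gives $M\le r/(n-r-1)$. Apply (3.1).

(B) By (2.3) and Proposition 2.2,
$$h(s)\ge s^Tx=(d.\!\cdot s)^Tz\ge\frac M{4r}\,d^Ts\ge\frac{M\,g(d)}{4r}\ge\frac{g(y)}{4r}.$$

(C) Since $g(y)\le n\mu$, we may assume $\zeta\le n^{-C}$ with $C$ large. Let $a=|N|$, take $\beta$ from Proposition 2.3, and put $\kappa=(1+\beta)\zeta$. The vector $(1+\kappa)\mathbf 1-(1+\beta)p$ dominates $\mathbf 1-(1+\beta)\mathbf 1_N$ coordinatewise, so it lies in $\mathcal K$. Divided by $1+\kappa$, it is feasible for the relaxation. Hence
$$\mathbf 1^T(z-\mathbf 1)=p^T(z-\mathbf 1)\le-\frac{1+\beta}{1+\kappa}\|p\|^2\le-(1+\beta)a+O^*(\zeta).$$
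As $\|z\|\le n$, the last bound also holds for $\mathbf 1_N^T(z-\mathbf 1)$. Proposition 2.3 now gives $M\le\beta+O^*(\sqrt\zeta)$. By (3.1),
$$\frac{g(y)}{\mu}\le a-\frac{(1+\beta)a}{1+M}+O^*(\zeta)\le O^*(\sqrt\zeta).\qquad∎$$

## 4 On the number of steps

### 4.1 Critical levels

For $T\subseteq\{1,\dots,n\}$ let
$$\delta_T=\min\{h(s):\ s\text{ dual feasible},\ s_T=0\}\in[0,\infty].$$
By duality, $\delta_T$ is the drop in the optimal value when the sign constraints in $T$ are deleted. Fix an integer $k\ge1$, and call the finite values $\delta_T$ with $|T|\le k$ the *critical levels*. The least of them is $0$.

Counts of the following kind are familiar for arrangements; see Clarkson [4]. To cover degenerate problems we use the skew form of Bollobás's theorem, due to Frankl [7] and Kalai [9]:

> If $|B_j|\le\ell$, $|T_j|\le k$ and $B_j\cap T_j=\emptyset$ for $j=1,\dots,L$, and $B_i\cap T_j\neq\emptyset$ whenever $i<j$, then $L\le\binom{\ell+k}k$.

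**Lemma 4.1.** *There are at most $\binom{\ell+k}k$ critical levels.*

*Proof.* List them as $\delta_{T_1}<\dots<\delta_{T_L}$. Each is attained at a vertex of the dual feasible region. The support $B_j$ of this vertex has at most $\ell$ elements and misses $T_j$. If $i<j$ and $B_i\cap T_j=\emptyset$, then $\delta_{T_j}\le\delta_{T_i}$, which is false. ∎

The next lemma ties these levels to the central path.

**Lemma 4.2.** *Let $\delta<\delta'$ be consecutive critical levels, with $\delta'=\infty$ after the last one. Let $n\mu<\delta'$. There is a dual feasible $s$ with $h(s)\le\delta$ such that $w=d(\mu).\!\cdot s/\mu$ is $(k+1)$-spread or satisfies*
$$\max_iw_i\le(1-n\mu/\delta')^{-1}.$$

*Proof.* Among the dual feasible $s$ with $h(s)\le\delta$, choose one that minimizes $\lambda=\max_iw_i$. By (2.4), $\lambda>0$. Let $T=\{i:w_i=\lambda\}$. If $|T|>k$, then $w$ is $(k+1)$-spread.

Let $|T|\le k$. If $\delta_T\le\delta$, a short move from $s$ towards a vector attaining $\delta_T$ would lower $\lambda$. Hence $\delta_T\ge\delta'$.

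We may assume $\lambda>1$. As $w=s./s(\mu)$, the vector $(\lambda s(\mu)-s)/(\lambda-1)$ is dual feasible and vanishes on $T$. Its gap is at most $\lambda n\mu/(\lambda-1)$. So $\delta'\le\lambda n\mu/(\lambda-1)$, which is the claim. ∎

### 4.2 Decomposition of the central path

Decompositions into short arcs and nearly straight arcs go back to [17], and the straight arcs below are polarized in the sense of [2]. The number of such arcs must grow with $n$. Admitting a third type removes this dependence. Put $Q=120n^2$.

**Theorem 4.3.** *For each integer $k\ge1$, the half-line $\mu>0$ is covered by at most $(k+3)\binom{\ell+k}k$ relatively closed intervals, with endpoints $0\le\mu_-\le\mu_+\le\infty$, of the following types.*

- *Short: $\mu_+=Q^2\mu_-$.*
- *Spread: for each $\mu$ in the interval there is a dual feasible $s$ with $h(s)\le\mu_-/Q$ such that $d(\mu).\!\cdot s$ is $(k+\frac14)$-spread.*
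- *Straight: there is a set $N$ with $|N|\le k$ such that, throughout the interval,*
$$|\nu-|N||\le\rho^{1/2},\qquad\|p-\mathbf 1_N\|=O^*(\rho^{1/8}),\qquad\text{where }\rho=\max\Big\{\frac{\mu_-}\mu,\frac\mu{\mu_+}\Big\}.$$

*Proof.* For each positive critical level $\delta$, take $[\delta/Q,Q\delta]$ as a short interval. By Lemma 4.1, it remains to cut each range
$$I=\{\mu>0:\ Q\delta\le\mu\le\delta'/Q\}$$
between consecutive levels into at most $k+2$ pieces. On $I$ put $\eta=\delta/\mu+n\mu/\delta'$. On any subinterval of $I$ with endpoints $\mu_\pm$,
$$7n\eta\le\frac1{16}\Big(\frac{\mu_-}\mu+\frac\mu{\mu_+}\Big)\le\frac18.\tag{4.1}$$
For each $\mu\in I$ take $s$ and $w$ from Lemma 4.2.

*A differential inequality.* Suppose $\nu\le k+1$. By (2.4), $\nu\le\mathbf 1^Tw\le\nu+\eta$. So both alternatives of Lemma 4.2 give $\max_iw_i\le1+2\eta$.

Let $\chi$ be a $0/1$ vector nearest to $w$. Considering $w_i\le1$ and $w_i>1$ separately, we get $w_i(1-w_i)\ge\frac12|w_i-\chi_i|-5\eta$. By (2.4) and Proposition 2.4,
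$$\dot\nu=-\sum_iw_i(1-w_i)-\|w-p\|^2+h(s)/\mu .$$
Therefore
$$\tfrac12\|w-\chi\|_1+\|w-p\|^2\le-\dot\nu+6n\eta.\tag{4.2}$$
Since $|\nu-\mathbf 1^T\chi|\le\|w-\chi\|_1+\eta$, it follows that
$$\dot\nu\le-\tfrac12\operatorname{dist}(\nu,\mathbb Z)+7n\eta.\tag{4.3}$$

*The pieces.* By (4.1) and (4.3), $\dot\nu<0$ whenever $\nu\in\{\frac12,\frac32,\dots,k+\frac12\}$. So each of these values is taken at most once on $I$. Cut $I$ at the corresponding points. On each piece, either $\nu\ge k+\frac12$, or $|\nu-a|\le\frac12$ for a fixed integer $0\le a\le k$.

A piece of the first kind is spread. Indeed, $h(s)\le\delta\le\mu_-/Q$. If $w$ is not $(k+1)$-spread, then
$$\frac{\mathbf 1^Tw}{\max_iw_i}\ge\nu(1-\eta)\ge k+\tfrac12-n\eta\ge k+\tfrac14 .$$

*A piece of the second kind is straight.* Put $f=\nu-a$. By (4.3), both $\dot f+f/2$ and $\dot f-f/2$ are at most $7n\eta$. Integrate the first inequality with the factor $\mu^{1/2}$ from $\mu_-$ to $\mu$. Integrate the second with the factor $\mu^{-1/2}$ from $\mu$ to $\mu_+$. Using $|f|\le\frac12$ and (4.1), we obtain
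$$f\le\frac58\Big(\frac{\mu_-}\mu\Big)^{1/2}+\frac1{24}\frac\mu{\mu_+},\qquad -f\le\frac58\Big(\frac\mu{\mu_+}\Big)^{1/2}+\frac1{24}\frac{\mu_-}\mu .$$
The cases $\mu_-=0$ and $\mu_+=\infty$ follow by taking limits. Thus $|f|\le\rho^{1/2}$.

Let $\rho\le1/3$ and $0<\tau\le1$. Then $\mu e^\tau$ lies in the piece, and $|f|\le(3\rho)^{1/2}$ there. Taylor's formula and Proposition 2.4 give
$$|\dot f|\le3\rho^{1/2}/\tau+\tfrac32n^{3/2}\tau .$$
Taking $\tau=\rho^{1/4}$, or $\tau\to0$ if $\rho=0$, yields $\dot\nu=O^*(\rho^{1/4})$. Now (4.1) and (4.2) give
$$\|p-\chi\|=O^*(\rho^{1/8}),\qquad|\nu-\mathbf 1^T\chi|=O^*(\rho^{1/4}).$$
For large $C$, both quantities are below $1/4$ on the subinterval where $\rho\le n^{-C}$. There $\chi$ has exactly $a$ ones, and it is constant because $p$ is continuous. Write $\chi=\mathbf 1_N$. Where $\rho>n^{-C}$, the required bound on $p$ holds trivially for any set $N$ of size $a$. ∎

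### 4.3 Iterations

We can now prove the **main result**.

**Theorem 4.4.** *Let $0<\epsilon\le1/10$. From any point of the central path, the scheme of order $r$ reduces the gap $g$ by a factor $\epsilon$ within*
$$O\Big(r\binom{\ell+r+1}{\ell}\big(r\ln(r+1)+\ln\ln(1/\epsilon)\big)\Big)$$
*iterations. For the Shrink-Wrapping order this is $O\big(4^\ell\sqrt\ell\,(\ell\ln\ell+\ln\ln(1/\epsilon))\big)$.*

*Proof.* Let $\mu_i$ and $g_i$ be the parameter and the gap of the $i$-th iterate. We count the iterates with $i\ge1$ and $g_i>\epsilon g_0$. By Propositions 3.1(A) and 2.4 they satisfy $1/n\le\nu\le n$. So their values $\ln\mu_i$ lie in a range of length $\ln(1/\epsilon)+2\ln n$, and
$$\mu_{i+j}/\mu_i\le n^2\big(r/(n-1)\big)^j .$$

Call an interval of length $O(\ln n)$ in $\ln\mu$ a *window*. The number of iterates in a window is
$$O\Big(1+\frac{\ln n}{\ln((n-1)/r)}\Big)=O(r\ln(r+1)).$$
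To see the last equality, note that the fraction is $O(1)$ if $n>(r+1)^2$. Otherwise its numerator is $O(\ln(r+1))$ and its denominator is at least $\ln(1+1/r)$. This is where the dependence on $n$ cancels.

Apply Theorem 4.3 with $k=r+1$, and count the iterates in each interval.

A short interval is a window. A spread interval contains at most one iterate. Indeed, by Proposition 3.1(B) the scheme either stops or reaches $\mu_{i+1}\le ng_{i+1}\le4rn\mu_-/Q<\mu_-$.

Consider a straight interval. Intersect it with the range above, which only increases $\rho$. Proposition 3.1(C) gives an absolute $C\geq1$ with
$$\mu_{i+1}\le ng_{i+1}\le n^C\rho(\mu_i)^{1/16}\mu_i .$$
If $N=\emptyset$, the same bound follows from $g_{i+1}\le\nu\mu_i\le\rho^{1/2}\mu_i$.

The number $D_i=-\ln\rho(\mu_i)$ is the distance from $\ln\mu_i$ to the nearer end of the interval. The iterates with $D_i\le32C\ln n$ lie in two windows. Every other iterate lowers $\ln\mu$ by at least $D_i/32$. In the upper half of the interval, this multiplies the distance from the upper end by at least $33/32$. In the lower half, it multiplies the distance to the lower end by at most $31/32$. Since $32C\ln n<D_i\le\ln(1/\epsilon)+2\ln n$, there are $O(\ln\ln(1/\epsilon))$ such iterates.

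Summing over the intervals gives the first bound. For the second, use $\binom{2\ell}\ell\le4^\ell/\sqrt\ell$. ∎

### 4.4 Polygonal paths

Let $\mathcal S_r$ be the set of strictly feasible $d$ for which $HP_{r,d}$ is bounded. This is Renegar's central swath [15], except that he also requires the minimum to be attained. It is the natural neighborhood of the central path for Shrink-Wrapping. Inside it, the dependence on $\epsilon$ can be removed as well.

**Lemma 4.5.** *Let $\hat d$ be strictly feasible. Each of the following implies $\hat d\in\mathcal S_r$.*

- *(A) For some dual feasible $s$ we have $\hat d.\!\cdot s=w+v$, where $w$ is $a$-spread, $v\ge0$ and $\mathbf 1^Tv\le\frac{a-r-1}r\mathbf 1^Tw$.*
- *(B) For some $\mu$, the entries of $\hat d./d(\mu)$ are within a factor $1+1/r$ of each other.*

*Proof.* In case (A), Proposition 2.2 gives $(w+v)^Tz\ge0$ for all $z\in\mathcal K$. By (2.3), $g\ge-h(s)$ on the feasible region of the relaxation. Case (B) follows by taking $s=s(\mu)$, $a=n$, and for $w$ the largest possible multiple of $\mathbf 1$. ∎

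**Theorem 4.6.** *Every point of the central path is joined to an optimal solution by a polygonal path with*
$$O\Big(r^3\ln(r+1)\binom{\ell+2r+1}\ell\Big)$$
*segments. The objective decreases along this path, and the path lies in $\mathcal S_r$ except for its last point. For the Shrink-Wrapping order the number of segments is $O(7^\ell)$.*

*Proof.* We use chords of the central path, from $d=d(\mu)$ to $d'=d(\mu')$ with $\mu'<\mu$. The interior points of such a chord are the normalizations of $d+\sigma d'$, $\sigma>0$. Apply Theorem 4.3 with $k=2r+1$. It suffices to reach the lower end of each interval, from any of its points, with $O(r^2\ln(r+1))$ chords.

*Windows.* First let $n\ge(2r+2)^2$, so that $\kappa=(n-r-1)/r\ge\sqrt n$. By (2.3) and the monotonicity of $g$ and $h$, both $d'^Ts(\mu)$ and $d^Ts(\mu')$ are at most $n\mu$. So Lemma 4.5(A) applies with $s(\mu)$ when $\sigma\le\kappa$, and with $s(\mu')$ when $\sigma\ge\mu/(\kappa\mu')$. The whole chord thus lies in $\mathcal S_r$ if $\mu/\mu'\le n$, and a window takes $O(1)$ chords.

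For smaller $n$, use $\|p\|\le\sqrt n$. Lemma 4.5(B) covers the chord if $\ln(\mu/\mu')\le1/(4r\sqrt n)$, so a window takes $O(r^2\ln(r+1))$ chords. This settles the short intervals.

*Straight intervals.* After removing a window at each end other than $0$ or $\infty$, we have
$$\int\|p-\mathbf 1_N\|\,d\ln\mu\le\frac1{4n}$$
on what remains. There, up to factors $e^{\pm1/(4n)}$, the coordinates in $N$ are proportional to $\mu$ and the others are constant. So $\theta d+(1-\theta)d'$ agrees with $d(\theta\mu+(1-\theta)\mu')$ up to such factors. By Lemma 4.5(B), one chord suffices. If $\mu_-=0$, take for $d'$ the limit of the path, which is optimal.

*Spread intervals.* Let $s$ be the dual vector provided at $\mu$. If $\mu_-=0$, then $x^*.\!\cdot s=0$, and Lemma 4.5(A) covers the segment $[d,x^*)$.

Otherwise take $\mu'=\mu_-$, and abbreviate $g=g(d)$, $g'=g(d')$, $h=h(s)$, $h'=h(s(\mu'))$. Note that $n\ge2r+1$, because a $(k+\frac14)$-spread vector exists. Lemma 4.5(A) applies
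$$\text{with }s\text{ if }\ \sigma\le\Big(1+\frac1{4r}\Big)\frac{g+h}{g'+h},\qquad\text{with }s(\mu')\text{ if }\ \sigma\ge\frac{g+h'}{g'+h'}.$$
These two ranges cover all $\sigma$. If $h'\ge h$, this follows from $g\ge g'$. If $h'<h$, it follows from
$$g'+h\le n\mu'+\mu'/Q\le\big(1+\tfrac1{4r}\big)(g'+h').$$
So one chord suffices again.

The last claim follows from $\binom{3\ell-1}\ell\le(27/4)^\ell$. ∎

## 5 Pathological instances

### 5.1 Tangent vs. Shrink-Wrapping in the plane

For $\ell=2$, Theorem 4.4 gives $O(\ln\ln(1/\epsilon))$ Shrink-Wrapping iterations on every instance, including the snake of [6]. The gain comes from the direction, and not from the long step or the exact corrector.

**Proposition 5.1.** *For every small $\epsilon$ there is a planar problem with $O(\ln(1/\epsilon))$ constraints on which the scheme with the tangent predictor needs $\Omega(\ln(1/\epsilon))$ iterations.*

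*Proof.* Let $J=\lceil\log_4(1/\epsilon)\rceil$ and $\tau_j=2^{-j}$. Minimize $u$ subject to
$$t\ge0,\qquad x_j:=u-2\tau_jt+\tau_j^2\ge0\quad(j=0,\dots,J).$$
The optimal value is $-4^{-J}$. Start at the central point with $u=1$.

The central path satisfies $\sum_j2\tau_jt/x_j=1$. Each term is at most $1$, so $\frac12(u+\tau_j^2)\le x_j\le u+\tau_j^2$. By implicit differentiation, the tangent at $(t,u)$ consists of the points $(t',u')$ with
$$\frac{t'}t=\frac{u'+B}{u+B},\qquad B=\frac{\sum_j\tau_j^3/x_j^2}{\sum_j\tau_j/x_j^2}.$$
For $4^{-J}\le u\le1$, the terms of all three sums decay geometrically away from $\tau_j\approx\sqrt u$. So $t/\sqrt u$ and $B/u$ lie between positive absolute constants.

Let $u\ge C4^{-J}$ with $C$ large, and let $(t',u')$ be a feasible point of the tangent. From $u'\ge-4^{-J}$ we get $t'\ge c_0\sqrt u$ for an absolute constant $0<c_0\le1$. Choose $\tau_j\in[c_0\sqrt u/2,\,c_0\sqrt u]$. The $j$-th constraint gives $u'\ge\tau_j^2\ge c_0^2u/4$. Thus $\Omega(J)$ iterations are needed. ∎

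### 5.2 Dependence on the dimension

We adapt the polytopes of Allamigeon, Benchimol, Gaubert and Joswig [1]. One variable is split into just enough summands to control the relaxation of order $\ell-1$.

**Theorem 5.2.** *For large $J$, let $\ell=3J+2$ and $\epsilon=2^{-2^J}$. There is a problem of dimension $\ell$, with $n=2\ell-1$, and a central point from which reducing the gap by a factor $\epsilon$ requires*

- *$\Omega(2^{\ell/3}/\ell)$ segments, for every polygonal path in $\mathcal S_{\ell-1}$;*
- *$\Omega(2^{\ell/3}/\ell)$ iterations of the Shrink-Wrapping scheme.*

Since $\ln\ln(1/\epsilon)\le\ell$ here, the factor $2^{O(\ell)}$ cannot be replaced by $2^{o(\ell)}$ in either Theorem 4.4 or Theorem 4.6.

*Proof.* Put $R=2^{2^J}$ and $v_0=1$. Minimize $u_0$ subject to $v_J\ge0$ and
$$u_j\le u_{j-1},\qquad u_j\le v_{j-1},\qquad v_j\le2^{-2^{J-j}}(u_{j-1}+v_{j-1})\qquad(j=1,\dots,J).$$
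Require $u_J$ to be the sum of $3J+2$ nonnegative variables, of which the first $2J+1$ are equal. Let $S$ index these summands.

There are $n=6J+3$ inequalities on an affine space of dimension $\ell=3J+2$. Their slacks are the variables of the standard form. For $r=\ell-1$ we have
$$|S|=r+1=n-r .$$
The problem is strictly feasible and has bounded sublevel sets, so assumptions (A) and (B) hold. Its gap is $g=u_0$. The feasible region is unbounded, so $g$ takes every positive value on the central path. Start at $g=R$.

*Shape of the problem.* Given $u_0\le g$, the largest $u_J$ results from making $u_0,u_1,v_1,\dots$ as large as possible in turn. Replacing each sum by a maximum in this recursion changes the result by a factor of at most $2^J$.

After this replacement, the binary logarithms $\phi_j,\psi_j$ of $u_j,v_j$ satisfy
$$\phi_j+\psi_j=\phi_{j-1}+\psi_{j-1}-2^{J-j},\qquad\phi_j-\psi_j=2^{J-j}-|\phi_{j-1}-\psi_{j-1}| .$$
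For $1/R\le g\le R$, induction gives $|\phi_j-\psi_j|\le2^{J-j}$. So $\phi_J$ is within $\frac12$ of $\frac12\log_2g$ plus a constant.

Hence, with $\Lambda=2^{J+1}$, a fixed positive multiple $t$ of $u_J$ satisfies
$$\sqrt g\le\max\{t(x):\ x\text{ feasible},\ g(x)\le g\}\le\Lambda\sqrt g\qquad(1/R\le g\le R).\tag{5.1}$$
Put $\Theta=2\Lambda n^2$. Then $\ln\Theta=O(J)$, and $\Theta^6<R$ for large $J$.

*Shape of the relaxation.* Let $e_i$ be the $i$-th unit vector. Then $\mathbf 1_S-e_i/n\in\mathcal K$ for all $i$. This is clear for $i\in S$, and for $i\notin S$ it follows from $\binom qj\ge\frac1n\binom q{j-1}$, $1\le j\le q$. Averaging over $i$ gives $\mathbf 1_S-n^{-2}\mathbf 1\in\mathcal K$.

Let $d$ be strictly feasible with gap $g\in[1,R]$, and let $1/R\le g'<g$. By (5.1) there is a feasible $x'$ with $g(x')\le g'$ and $t(x')\ge\sqrt{g'}$. We may take $x'_S$ proportional to $d_S$. Then
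$$x'-\kappa d\in\mathcal K_{r,d}\qquad\text{for }0\le\kappa\le\frac{\sqrt{g'}}{n^2\,t(d)}.\tag{5.2}$$
If $\kappa=1$ is allowed, the relaxation is unbounded along $x'-d$. Letting $g'\to g$, we conclude that
$$t(d)\ge\sqrt g/n^2\qquad\text{if }d\in\mathcal S_r.\tag{5.3}$$

*Segments.* Take a segment in $\mathcal S_r$ whose ends have gaps $g_1>g_2$ in $[1,R]$. Its point with gap $\sqrt{g_1g_2}$ puts weight at most $\sqrt{g_2/g_1}$ on the first end. By (5.1), this point has $t\le2\Lambda\sqrt{g_2}$. Comparing with (5.3) gives $g_1/g_2\le\Theta^4$. So covering $[1,R]$ takes at least $\ln R/(4\ln\Theta)=\Omega(2^J/J)$ segments.

*Iterations.* Let $d$ be central with gap $g\in[1,R]$. By (5.1), we may take $g'=g/\Theta^2$ and $\kappa=2/\Theta^2$ in (5.2). The point $(x'-\kappa d)/(1-\kappa)$ is then feasible for the relaxation, so $g(x(d))\le-g/\Theta^2$. Since $g(y)\ge0$, this forces $M\ge\Theta^{-2}$.

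The coordinates of $d_S$ are equal, because they maximize their product for a given sum. As $|S|=r+1$, Proposition 2.2 gives $t(x(d))\ge0$. By (5.3),
$$t(y)\ge\frac M{1+M}\,t(d)\ge\frac{\sqrt g}{2n^2\Theta^2}=\Lambda\sqrt{g/\Theta^6}.$$
Since $g/\Theta^6>1/R$, (5.1) implies $g(y)\ge g/\Theta^6$. So $\Omega(2^J/J)$ iterations are needed. ∎

**Remark 5.3.** Theorem 4.6 has no analogue for the usual wide neighborhoods. In the planar problem of Section 5.1, feasible points with $4^{-J}\le u\le1$ have $t=O(\sqrt u)$. Suppose a polygonal path keeps each slack above $n^{-O(1)}$ times its value at the central point with the same objective. Then $t\ge n^{-O(1)}\sqrt u$ along it, and the segment argument above shows that it has $\Omega(n/\ln n)$ segments.

### 5.3 Dependence on the accuracy

The term $\ln\ln(1/\epsilon)$ in Theorem 4.4 is needed even for a triangle.

Example:

- Minimize $x_1+2x_2$ subject to $\mathbf 1^Tx=1$, $x\in\mathbb R^3_+$. Here $\ell-1=n-2$, so the predictor is the tangent. We have $s(\mu)=c+\lambda\mathbf 1$, where $\dot\lambda>0$ and $\lambda\sim\dot\lambda\sim\mu$ as $\mu\to0$. Thus $p_i=1-\dot\lambda/(c_i+\lambda)$, and $p_2$ is strictly the largest entry of $p$. It follows that $g(y)=d_1(1-p_1/p_2)$ is positive and asymptotic to $\mu^2/2$. The scheme never stops, and it converges exactly quadratically.

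## 6 Conclusion

When the Shrink-Wrapping direction replaces the tangent, the number of predictor-corrector iterations is bounded in terms of the dimension and $\ln\ln(1/\epsilon)$ alone. In the worst case, the number of segments needed to reach an optimum through the Shrink-Wrapping swath is $2^{\Theta(\ell)}$. Both upper bounds come from Theorem 4.3, which concerns only the ordinary central path.

These results support the expectation in [18] that Shrink-Wrapping is governed by the dimension. They do not bound the total curvature of the continuous trajectory, and they do not treat the scheme without a corrector. The exact base of the exponential remains undetermined: it lies between $2^{1/3}$ and $4$ for iterations, and between $2^{1/3}$ and $27/4$ for segments.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

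[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, STOC 2022, arXiv:2201.02186.

[4] K. Clarkson, *A bound on local minima of arrangements that generalizes the upper bound theorem*, Discrete Comput. Geom. **10** (1993), 427–433.

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073.

[6] A. Deza, T. Terlaky, Y. Zinchenko, *Polytopes and arrangements: diameter and curvature*, Oper. Res. Lett. **36** (2008), 215–222.

[7] P. Frankl, *An extremal problem for two families of sets*, European J. Combin. **3** (1982), 125–127.

[8] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8** (1959), 957–965.

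[9] G. Kalai, *Intersection patterns of convex sets*, Israel J. Math. **48** (1984), 161–174.

[10] Y. T. Lee, A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033.

[11] N. Megiddo, *Linear programming in linear time when the dimension is fixed*, J. ACM **31** (1984), 114–127.

[12] S. Mizuno, M. Todd, Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res. **18** (1993), 964–981.

[13] Yu. Nesterov, A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

[14] J. Renegar, *Hyperbolic programs, and their derivative relaxations*, Found. Comput. Math. **6** (2006), 59–79.

[15] J. Renegar, *Central swaths (a generalization of the central path)*, arXiv:1005.5495.

[16] J. Renegar, M. Sondjaja, *A polynomial-time affine-scaling method for semidefinite and hyperbolic programming*, arXiv:1410.6734.

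[17] S. Vavasis, Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. **74** (1996), 79–120.

[18] Y. Zinchenko, *Shrink-Wrapping trajectories for Linear Programming*, arXiv:1005.5522.

[19] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, preprint, arXiv:2612.15390.
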